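# The Price of Linear Speedup: Non-Convexity, Bit Complexity, and the Limits of Distributed Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed Adam, like distributed SGD, speeds up linearly in the number of workers when gradients are exchanged for free. Many methods, based on quantization, sparsification, error feedback or local steps, try to keep this speedup with fewer bits. We determine how far any method can go in smooth non-convex stochastic optimization, with no restriction on the update rule or on the encoding of messages. Let $H=L\Delta/\varepsilon^2$ be the iteration complexity of gradient descent, and let the dimension $d$ exceed $H$ by a logarithmic factor. First, we find the optimal running time of a parameter-server system, up to a universal constant, in terms of the number of workers, the latency and the two bandwidths. This gives a necessary and sufficient condition for linear speedup. Second, we show that a speedup by a factor $S$ costs $\Theta(SdH)$ bits, even if every bit is broadcast instantly. Third, two machines that hold different functions need $\Theta(dH)$ bits to find an $\varepsilon$-stationary point of their average, even with unlimited local computation. The lower bounds rest on a new type of hard function, which forces the same $\Theta(d)$ coordinates to be overwritten with fresh information $\Theta(H)$ times.

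## 1. Introduction

We consider the non-convex stochastic optimization problem

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_{\xi}\big[\tilde f(x,\xi)\big],\tag{1}$$

where the goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$. Suppose that $f$ is $L$-smooth, that its initial gap is at most $\Delta$, and that stochastic gradients have variance at most $\sigma^2$. Two numbers then govern the problem:

$$H=\frac{L\Delta}{\varepsilon^2},\qquad \chi=\frac{\sigma^2}{\varepsilon^2}.\tag{2}$$

SGD needs $O(H)$ updates with batch size $\chi$, and the total of $O(H\chi)$ samples is optimal (Arjevani et al., 2023).

Large models are trained by sharing these samples among $s$ workers, usually with Adam (Kingma and Ba, 2015) as the update rule. Chen, Shen, Zou and Liu (2022) proved that distributed Adam has a linear speedup: the leading term of its iteration count drops from $\varepsilon^{-4}$ to $\varepsilon^{-4}/s$. In their algorithm, each worker sends and receives $d$ real numbers per iteration. They pointed out that the quantized variants of Adam had no such guarantee.

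This raises a question that the analysis of one algorithm cannot settle. **How much communication does linear speedup require?** The known lower bounds count rounds, or fix the form of the algorithm and its compressor, or charge for transmitting only about one vector per worker. They leave open that a better encoding could do much better. For example, the algorithm is asked for only one point, and it is not evident that $H$ different vectors must cross the network to produce it.

We answer the question for arbitrary protocols. Our contributions are the following three results, all in the regime where $d$ is at least $H$ times a logarithm.

1. **Optimal time.** With $s$ workers, latency $\lambda$, and links that carry $\beta_\uparrow$ bits up and $\beta_\downarrow$ bits down per step, the optimal time is
$$\Theta\left(H\cdot\min\left\{\chi,\ 1+\lambda+\frac\chi s+\frac d{\beta_\downarrow}+\sqrt{\frac{d\chi}{s\beta_\uparrow}}\right\}\right).$$
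This determines when linear speedup is possible.
2. **The price of speedup.** Running $S$ times faster than one machine costs $\Theta(SdH)$ bits, once $S$ exceeds a constant. Mini-batch SGD with one bit per coordinate is optimal.
3. **Split data.** Two machines with different local functions need $\Theta(dH)$ bits, even when each knows its own function completely. This settles, in high dimension, the smooth non-convex version of the problem of Tsitsiklis and Luo (1987).

Section 2 defines the model and reviews earlier work. Section 3 gives the optimal time and the condition for linear speedup. Section 4 gives the two bit complexities. Complete proofs are in the appendices.

## 2. Related Work

### 2.1 Generic Distributed Method

Norms are Euclidean. The letters $c,C$ and the symbols $O,\Omega,\Theta$ stand for universal constants only. One *step* is the time needed to compute one stochastic gradient. The parameters $\beta_\uparrow,\beta_\downarrow\ge1$ and $\lambda\ge0$ are integers.

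> **Algorithm 1: Generic distributed method**
>
> For $t=1,\dots,T$:
> 1. Each of the $s$ workers chooses a point and obtains an independent stochastic gradient there.
> 2. Each worker sends $\beta_\uparrow$ bits to the server.
> 3. The server sends $\beta_\downarrow$ bits to each worker, possibly different ones to different workers.
>
> A message sent in step $t$ can be used from step $t+\lambda+1$ on. At the end, worker 1 outputs $\hat x$.

Every choice is an arbitrary measurable function of the problem parameters, shared random bits, and what the machine has seen. Memory and arithmetic are unlimited. As in Chen et al. (2022), the server computes no gradients.

**Remark 1.** Algorithm 1 contains finite-precision distributed Adam and its communication-saving variants. Examples are quantized Adam with error feedback (Chen et al., 2021), 1-bit Adam (Tang et al., 2021) and DiLoCo (Douillard et al., 2023). The model of Section 4.1 also contains decentralized methods, such as that of Liu et al. (2026).

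### 2.2 Lower Bounds for Distributed Optimization

The closest earlier results fall into four groups.

**(C1) Counting rounds.** Woodworth et al. (2021) treat convex problems with intermittent communication. Lu and De Sa (2021) and Patel et al. (2022) treat non-convex problems. These bounds place no limit on the size of a message.

**(C2) Fixing the compressor.** Huang et al. (2022), Tyurin et al. (2024) and Tyurin (2025) prove lower bounds for zero-respecting algorithms whose messages pass through a given compressor, such as a random sparsifier. The last two papers are the closest to Theorem 1. The square-root uplink term appears in the former. The downlink barrier appears in the latter, up to logarithmic factors. Their arguments show that the compressor rarely transmits the one useful coordinate, so they do not apply when the sender chooses what to send.

**(C3) Distributed estimation.** Zhang et al. (2013), Braverman et al. (2016) and Barnes et al. (2020) bound the bits needed to estimate one parameter vector under general protocols. The resulting bounds have order $sd$. Acharya et al. (2021) treat convex optimization when each stochastic gradient is quantized separately.

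**(C4) Communication complexity.** Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021) prove bounds of order $d\log(1/\varepsilon)$ per machine for sums of convex functions. Babichenko et al. (2019) prove hardness of discrete local search on a sum of two functions.

To our knowledge, no earlier lower bound for unrestricted protocols on problem (1) contains the product $d\cdot L\Delta/\varepsilon^2$.

We borrow several tools. Chains of hidden directions come from Carmon et al. (2020) and Arjevani et al. (2023). Lemma 3 is the Fisher-information argument of Barnes et al. (2020), combined with a log-Sobolev step as in Aras et al. (2019). The planting argument in Appendix D follows Raz and Wigderson (1992). The upper bounds use standard quantization ideas (Tsitsiklis and Luo, 1987; Alistarh et al., 2017). The new parts are the hard functions and the reductions that make the cost accumulate along the chain.

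## 3. Necessary and Sufficient Condition for Linear Speedup

We use the following standard assumptions.

- **(A1)** $f(0)-\inf f\le\Delta$.
- **(A2)** $\nabla f$ is $L$-Lipschitz.
- **(A3)** A stochastic gradient $g$ at $x$ satisfies $\mathbb E g=\nabla f(x)$.
- **(A4)** It also satisfies $\mathbb E\|g-\nabla f(x)\|^2\le\sigma^2$.

A protocol *solves* problem (1) if $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ for every instance satisfying (A1)–(A4). Put $\ell=\log(sH\chi)$. For a sufficiently large universal constant $C_\star$, we restrict the parameters as follows.

- **(R1)** $H\ge C_\star$ and $\chi\ge1$.
- **(R2)** $d\ge C_\star H\ell$.
- **(R3)** $\beta_\uparrow\ge\log\ell$.

Restriction (R3) is used only in the upper bound, to send the exponent of a norm.

**Theorem 1.** *Under (R1)–(R3), the least number of steps in which Algorithm 1 can solve problem (1) is*

$$T^*=\Theta\big(H\min\{\chi,\tau_*\}\big),\qquad \tau_*=1+\lambda+\frac\chi s+\frac d{\beta_\downarrow}+\sqrt{\frac{d\chi}{s\beta_\uparrow}}.$$

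**Remark 2.** (i) The optimum is attained by the better of two methods: SGD on one worker, and quantized mini-batch SGD (Algorithm 2). In the worst case, adaptive learning rates, local steps and error feedback improve on this by at most a constant factor.

(ii) The hard instances have additive isotropic Gaussian noise and satisfy $\|\nabla f\|^2\le CL\Delta$ everywhere. They therefore also meet the bounded second moment assumption of Chen et al. (2022).

(iii) The lower bound holds even if all machines pool their data for free to form the output.

### 3.1 Proof Sketch of Theorem 1

The usual hard function hides $\Theta(H)$ directions that must be found in order. Neither standard way of placing them gives our bound. If each direction has its own block of coordinates, all of them together carry only $O(d)$ bits. If they are rotated into a common space, queries of norm $\sqrt H$ are available. An estimate with correlation $1/\sqrt H$ then suffices to advance, and Gaussian noise does not hide such a weak correlation for long.

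We separate the two roles of a hidden direction. Stage $j$ has a *long key* $u_j$ of dimension $\Theta(d)$ and a *short key* $v_j$ of dimension $\Theta(d/H)$. Each short key has its own block. All long keys share one block $z$, which is effectively confined to a ball of constant radius.

In stage $j$, the gradient pulls $z$ toward $u_j$. The short key $v_j$ becomes visible only when $z$ has constant correlation with $u_j$. Once $v_j$ is written into its block, $z$ is released and pulled toward $u_{j+1}$. Lemma 2 shows that this can be done with constant smoothness and no early stationary point.

Each stage is thus a new Gaussian estimation problem in dimension $\Theta(d)$, and work on it cannot begin in advance. Lemma 4 shows that a stage is unlikely to end in time much less than $\min\{\chi,\tau_*\}$. Summing over the stages gives the lower bound.

### 3.2 Discussion of Theorem 1

Define the critical number of workers

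$$s_*=\frac{\chi}{1+\lambda+d/\beta_\uparrow+d/\beta_\downarrow}.$$

It is the batch size $\chi$ divided by the time needed to exchange one bit per coordinate.

**Corollary 1 (Condition for linear speedup).** *Assume (R1)–(R3) and let $K\ge1$. If $s\le Ks_*$, then $T^*=O(KH\chi/s)$. Conversely, if $T^*\le KH\chi/s$, then $s=O(K+K^2s_*)$.*

*Proof.* The square root in $\tau_*$ is at most $\chi/s+d/\beta_\uparrow$. Hence $\tau_*\le2\chi/s+\chi/s_*$, which gives the first claim. For the converse, Theorem 1 gives $\min\{\chi,\tau_*\}=O(K\chi/s)$. Either $s=O(K)$, or every term of $\tau_*$ is $O(K\chi/s)$. In the latter case, squaring the last term gives $d/\beta_\uparrow=O(K^2\chi/s)$, and so $\chi/s_*=O(K^2\chi/s)$. ∎

Thus linear speedup is possible if and only if $s=O(1+s_*)$. Since $s_*\to\infty$ as $\varepsilon\to0$, compression can look free in a bound that keeps only the leading term in $\varepsilon$. At a given accuracy, no compression scheme extends linear speedup past the order of $1+s_*$.

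## 4. Bit Complexity Analysis: Shared Data and Split Data

### 4.1 The Price of Speedup with Shared Data

We now remove latency and bandwidth limits and count only bits. In the *blackboard model*, the workers write bits on a public board after each query step. The board and the shared random bits determine who writes next and when the next step begins. Writing takes no time, and a bit is charged once although everyone reads it. A lower bound in this model therefore applies to every network topology.

Let $B^*(T)$ be the least worst-case number of bits with which problem (1) can be solved in $T$ steps. One machine needs $\Theta(H\chi)$ steps, so we call $S=H\chi/T$ the speedup.

**Theorem 2.** *Assume (R1) and (R2). If $C_\star\le S\le\min\{s,\chi\}/C_\star$, then*

$$B^*(T)=\Theta(SdH),\qquad\text{equivalently}\qquad T\cdot B^*(T)=\Theta\!\left(\frac{dL^2\Delta^2\sigma^2}{\varepsilon^6}\right).$$

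*The lower bound holds for every $S\ge C_\star$.*

**Remark 3.** Running at the speed of one machine needs no communication, while a large constant speedup already costs $\Omega(dH)$ bits. Linear speedup costs $\Omega(dH)$ bits per worker on average. When $s$ is of order $\chi$, this is a constant number of bits per coordinate, per worker and per step.

### 4.2 Split Data with Unlimited Local Computation

Now let $f=(f_1+f_2)/2$, where each $f_i$ satisfies (A1) and (A2). Machine $i$ knows $f_i$ completely, so there is no oracle and no noise. The machines share random bits and may use any number of rounds. One of them must output $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$.

**Theorem 3.** *If $H\ge C_\star$ and $d\ge C_\star H\log H$, the least worst-case number of bits for this task is $\Theta(dL\Delta/\varepsilon^2)$.*

So gradient descent with $O(1)$ bits per coordinate is optimal among all communication protocols.

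### 4.3 Proof Sketch of Theorem 3

A key can no longer be hidden inside a function that a machine can read. Instead, the short key of stage $j$ encodes the common element of two sets, one held by each machine. The first function pulls $z$ toward a codeword for the first set. The second function reads this codeword and pulls block $j$ toward the common element. A flag then rises and releases $z$. Every stationary point thus solves $\Theta(H)$ intersection problems of size $\Theta(d)$, and we reduce set disjointness to this task.

## 5. Conclusions

We determined the time and the number of bits needed for distributed non-convex stochastic optimization, over all protocols and up to universal constants. The results give the exact range in which distributed Adam, or any other method, can have a worst-case linear speedup.

The bounds require $d$ to exceed $H$ by a logarithmic factor. Theorems 1 and 2 concern stochastic gradients with one query point per sample, so they do not cover variance reduction or exact function values. Smaller dimensions, convex objectives, and the dependence on the number of machines with split data are not settled here.

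## Appendix A. Key Lemmas for Theorems 1 and 2

**Notation.** A $C^2$ function is *controlled* if its value, gradient norm and Hessian operator norm are bounded by universal constants. Products of two controlled functions are controlled. We fix four building blocks.

- $\Lambda:\mathbb R\to[0,1]$ is smooth, equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$, and has $\Lambda'>0$ in between.
- $\Psi$ is smooth and non-decreasing. It vanishes on $(-\infty,\frac18]$, is constant on $[1,\infty)$, and has $\Psi'\ge1$ on $[\frac14,\frac12]$.
- The cut-off $\rho(y)=\big(1-\Lambda(\frac{\|y\|-1}4)\big)y$ equals $y$ for $\|y\|\le2$ and satisfies $\|\rho\|\le3$. Its first two derivatives are bounded independently of the dimension.
- The wall is $h(y)=\int_0^{\|y\|}\min\{(r-1)_+,1\}\,dr$. Its gradient is 1-Lipschitz and is a non-negative multiple of $y$. The gradient vanishes for $\|y\|\le1$ and has norm $1$ for $\|y\|\ge2$.

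**Scaling.** Suppose $\nabla F$ is $C$-Lipschitz and $F(0)-\inf F\le CJ$, with $C\ge1$. For $\varepsilon_1>0$, take

$$f(x)=\frac{C\varepsilon_1^2}{L}F\!\left(\frac{Lx}{C\varepsilon_1}\right),\qquad J=\left\lfloor\frac{L\Delta}{C^2\varepsilon_1^2}\right\rfloor.\tag{3}$$

Then $f$ satisfies (A1) and (A2), and $\nabla f=\varepsilon_1\nabla F$ at corresponding points.

### A.1 The hard function

Let $a_1,\dots,a_J$ be smooth functions of disjoint blocks of variables, with universally bounded first and second derivatives. Define

$$\tilde N_j=\sum_{i<j}\big(1-\Lambda(a_i)\big),\quad N_j=\tilde N_j+\Lambda(a_j),\quad w_j=1-\Lambda(N_j),\quad\tilde w_j=1-\Lambda(\tilde N_j).\tag{4}$$

The weight $w_j$ selects the first index at which $a_j$ is small.

**Lemma 1.** *The functions $w_j$ and $\tilde w_j$ are controlled. If $\Phi_1,\dots,\Phi_J$ are controlled, then so is $G=\sum_jw_j\Phi_j$. If no $a_i(x)$ lies in $[\frac14,\frac12]$ and $j$ is the first index with $a_j(x)<\frac14$, then $G=\Phi_j$ near $x$.*

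*Proof.* The Hessian of $N_j$ is block diagonal, so its norm is at most $C$. Since $N_j\ge0$, it follows that $\|\nabla N_j\|^2\le2CN_j$. The function $w_j$ and its derivatives vanish unless $N_j<\frac12$, so the chain rule shows that $w_j$ is controlled. The same argument applies to $\tilde w_j$.

If $N_j<\frac12$, then $\Lambda(a_j)<\frac12$, and hence $N_i>\frac12$ for all $i>j$. So at each point at most one term contributes to $G$ and its derivatives. In the last situation of the lemma, near $x$ we have $N_j=0$ and $N_i\ge1$ for $i\ne j$. ∎

Let $x=(z,y_1,\dots,y_J)\in\mathbb R^D\times(\mathbb R^k)^J$. Fix long keys $u_j\in\mathbb R^D$ and unit-length short keys $v_j\in\mathbb R^k$. The keys are *regular* if $\frac34\le\|u_j\|\le2$ for all $j$. Put

$$a_j=\langle v_j,\rho(y_j)\rangle,\qquad b_j=\langle u_j,\rho(z)\rangle,\qquad\Phi_j=b_j+\Lambda(b_j)(a_j+3),$$

$$F=M_2\Big(h(z)+\sum_jh(y_j)\Big)-M_1\sum_j\Psi(a_j)-\sum_jw_j\Phi_j.\tag{5}$$

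Let $F_j$ be obtained from (5) by deleting the terms $\Psi(a_i)$ for $i\ge j$, deleting the terms $w_i\Phi_i$ for $i>j$, and replacing $w_j$ by $\tilde w_j$. It involves only keys of index at most $j$.

**Lemma 2.** *For suitable universal constants $M_1,M_2$, the following hold.*

1. *For regular keys, $\nabla F$ is $C$-Lipschitz, $F(0)-\inf F\le CJ$, and $\|\nabla F\|^2\le CJ$.*
2. *For regular keys, $a_J(x)\le\frac12$ implies $\|\nabla F(x)\|\ge\frac18$.*
3. *If $a_i(x)<\frac18$ for all $i\ge j$, then $F=F_j$ near $x$.*
4. *If $b_j(x)<\frac14$, then $\nabla F_j(x)=c_j(x)+\Gamma_j(x)u_j$. The vector $c_j$ and the matrix $\Gamma_j$ involve only keys of index less than $j$, and $\|\Gamma_j\|\le C_\Gamma$ for a universal $C_\Gamma\ge1$.*

*Proof.* For regular keys, $G=\sum_jw_j\Phi_j$ is controlled by Lemma 1. Let $C_G$ bound $\|\nabla G\|$, and set $M_1=8(C_G+1)$. The gradient of $M_1\sum_j\Psi(a_j)+G$ in any one block has universally bounded norm. Let $M_2$ exceed this bound by $1$.

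(1) Apart from $G$, the function $F$ is a sum of functions of disjoint blocks. Each of these vanishes at $0$, is bounded below, and has a bounded Lipschitz gradient, all with universal constants.

(2) We first show that if $\|y\|\le2$, $\frac34\le\|v\|\le2$, $\langle v,y\rangle\le\frac12$ and $\kappa\ge0$, then

$$\|M_2\nabla h(y)-\kappa v\|\ge\kappa/8.\tag{6}$$

Take $e=v-y/2$. If $\nabla h(y)\ne0$, then $\|y\|>1$ and so $\langle y,e\rangle<0$. Hence $\langle\nabla h(y),e\rangle\le0$. Moreover $\langle v,e\rangle\ge\|v\|^2-\frac14\ge(\|v\|+1)/8\ge\|e\|/8$. Taking the inner product with $e$ proves (6).

If some block of $x$ has norm at least $2$, the gradient in that block has norm at least $1$, by the choice of $M_2$. Otherwise $\rho$ is the identity near every block. If some $a_j\in[\frac14,\frac12]$, then (6) gives $\|\nabla_{y_j}F\|\ge M_1/8-C_G=1$.

In the remaining case, let $j$ be the first index with $a_j<\frac14$. It exists because $a_J\le\frac12$. By Lemma 1, $G=\Phi_j$ near $x$. If $b_j\ge\frac12$, then

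$$\nabla_{y_j}F=M_2\nabla h(y_j)-\big(1+M_1\Psi'(a_j)\big)v_j.$$

If $b_j<\frac12$, we use instead

$$\nabla_zF=M_2\nabla h(z)-\big(1+\Lambda'(b_j)(a_j+3)\big)u_j.$$

In both cases (6) applies with $\kappa\ge1$.

(3) Near $x$ we have $\Psi(a_i)=\Lambda(a_i)=0$ for $i\ge j$. Hence $w_j=\tilde w_j$, and $w_i=0$ for $i>j$.

(4) Near $x$ we have $\Phi_j=b_j$. The only term of $F_j$ involving a key of index $j$ is then $-\langle u_j,\tilde w_j\rho(z)\rangle$. The map $x\mapsto\tilde w_j\rho(z)$ involves only $v_1,\dots,v_{j-1}$ and has a universally bounded Jacobian. ∎

### A.2 A guessing game

Let $U\sim N(0,I_D)$. Given $U$, worker $i$ holds $X_i=(X_{i,1},\dots,X_{i,\tau})$, where all samples are independent with law $N(\delta_0U,I_D)$. Put $\delta^2=\tau\delta_0^2$. Each of the $s$ workers makes at most $\tau$ guesses, which are vectors of norm at most $3$. A guess $w$ is a *hit* if $\langle U,w\rangle\ge\sqrt D/4$.

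A *$B$-bit transcript* is a function $\Pi(X_1,\dots,X_s)$ with at most $2^B$ values, each of whose level sets is a product $E_{1,\pi}\times\dots\times E_{s,\pi}$. The first $B$ bits of a deterministic interactive protocol form such a transcript. Indeed, once the earlier bits are fixed, each new bit constrains only the input of its sender.

Write $p_{i,\pi}(U)=\mathbb P(X_i\in E_{i,\pi}\mid U)$, $p_\pi=\prod_ip_{i,\pi}$ and $\bar p_\pi=\mathbb Ep_\pi(U)$. After discarding values $\pi$ of probability zero, all these functions are smooth and positive. Since the level sets form a partition,

$$\sum_\pi\prod_ip_{i,\pi}(U_i)=1\qquad\text{for all }U_1,\dots,U_s\in\mathbb R^D.\tag{7}$$

**Lemma 3.** *For a $B$-bit transcript, let $\iota=\log(p_\Pi(U)/\bar p_\Pi)$. Then $\mathbb P(\iota>A)\le(\delta^2B+1)/A$ for all $A>0$.*

*Proof.* Fix $U$. The score $Z_i=\delta_0\sum_t(X_{i,t}-\delta_0U)$ has law $N(0,\delta^2I)$, and

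$$r_{i,\pi}:=\nabla\log p_{i,\pi}(U)=\mathbb E[Z_i\mid X_i\in E_{i,\pi}].$$

Jensen's inequality gives $e^{\langle\theta,r_{i,\pi}\rangle}\le e^{\delta^2\|\theta\|^2/2}/p_{i,\pi}$ for every $\theta$. With $\theta=r_{i,\pi}/\delta^2$, this reads $\|r_{i,\pi}\|^2\le2\delta^2\log(1/p_{i,\pi})$.

For $i\ne i'$, differentiate (7) in $U_i$ and in $U_{i'}$, and set all arguments equal to $U$. This gives $\sum_\pi p_\pi\langle r_{i,\pi},r_{i',\pi}\rangle=0$. Therefore

$$\sum_\pi\frac{\|\nabla p_\pi\|^2}{p_\pi}=\sum_\pi p_\pi\sum_i\|r_{i,\pi}\|^2\le2\delta^2\sum_\pi p_\pi\log\frac1{p_\pi}\le2\delta^2B.$$

The Gaussian log-Sobolev inequality (Gross, 1975) states that $\mathbb E[p\log(p/\mathbb Ep)]\le\frac12\mathbb E[\|\nabla p\|^2/p]$ for smooth positive functions $p$ of $U\sim N(0,I)$. Applying it to each $p_\pi$ and summing gives $\mathbb E\iota\le\delta^2B$.

Finally, $\mathbb Ee^{-\iota}=1$, so the negative part of $\iota$ has mean at most $1$. Markov's inequality for the positive part completes the proof. ∎

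**Lemma 4.** *There is a universal $c_0\in(0,1)$ with the following property. Suppose that $\delta^2\le c_0$, that $\log(2s\tau)\le c_0D$, and that one of these conditions holds.*

- *(a) $s\delta^2\le c_0$, and the guesses are functions of all samples.*
- *(b) The guesses of worker $i$ are functions of $X_i$ and of an arbitrary random string of $B\le c_0D$ bits given to that worker.*
- *(c) The guesses of worker $i$ are functions of $X_i$ and of a $B$-bit transcript, and $\delta^2B\le c_0D$.*

*Then the probability that some guess is a hit is at most $1/10$.*

*Proof.* A guess independent of $U$ is a hit with probability at most $e^{-D/288}$. Suppose that, given $U$, an observation $V$ has density $\mathcal L(U,V)$ with respect to a probability law that does not depend on $U$. For a list of $N$ guesses determined by $V$, a change of measure gives

$$\mathbb P\big(\text{the list contains a hit and }\mathcal L\le e^a\big)\le Ne^{a-D/288}.\tag{8}$$

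Put $A=D/1000$. Chebyshev's inequality gives $\mathbb P(\|U\|^2>4D)\le1/D$. Let $\mathcal L_i$ be the density of $X_i$ given $U$, with respect to its law at $U=0$. Then $\mathbb E[\mathcal L_i\mid U]=e^{\delta^2\|U\|^2}$, and so

$$\mathbb P\big(\mathcal L_i>e^A,\ \|U\|^2\le4D\big)\le e^{4c_0D-A}.\tag{9}$$

*Case (a).* The bound (9) also holds for $\prod_i\mathcal L_i$. By (8), with $V$ consisting of all samples, the probability of a hit is at most $1/D+e^{4c_0D-A}+s\tau e^{A-D/288}$.

*Case (b).* The guesses of worker $i$ lie in a list of $\tau2^B$ vectors determined by $X_i$. By (8) and (9), the probability is at most $1/D+se^{4c_0D-A}+s\tau2^Be^{A-D/288}$.

*Case (c).* Take $V=(\Pi,X_i)$. For the reference law, draw $\pi$ with probability $\bar p_\pi$, and then draw $X_i$ from its law at $U=0$ conditioned on $E_{i,\pi}$. The density is

$$\mathcal L=e^{\iota}\cdot\mathcal L_i\cdot\frac{p_{i,\Pi}(0)}{p_{i,\Pi}(U)}.$$

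By (7), the last factor has mean $1$, so it exceeds $e^A$ with probability at most $e^{-A}$. Lemma 3 and (9) control the other two factors. Using (8) with $a=3A$, the probability of a hit is at most

$$\frac1D+\frac{c_0D+1}A+se^{4c_0D-A}+se^{-A}+s\tau e^{3A-D/288}.$$

We have $3/1000<1/288$, $s\tau\le e^{c_0D}$ and $D\ge(\log2)/c_0$. Hence all three bounds are below $1/10$ when $c_0$ is small. ∎

### A.3 From optimization to guessing

Assume (R1) and (R2). Scale the function (5) by (3) with $\varepsilon_1=32\varepsilon$, so that $cH\le J\le H$. Set $k=\lfloor d/(2J)\rfloor$ and $D=d-Jk\ge d/2$. Draw all keys independently, with $u_j\sim N(0,I_D/D)$ and $v_j$ uniform on the unit sphere.

The oracle returns $\nabla f(x)+N(0,\sigma^2I_d/d)$, which satisfies (A3) and (A4). In the units of $F$, its noise has covariance $\frac{\chi}{1024d}I_d$. We may assume that a protocol respects its limits on time and bits for all oracle answers, by stopping it when a limit is reached.

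Define the *ideal run* of a protocol as follows. It starts in stage 1. During stage $j$, the oracle uses $F_j$ in place of $F$. Stage $j$ ends with the first of its steps in which some worker queries a point with $b_j\ge\frac14$, and stage $j+1$ begins at the next step. After stage $J$, the oracle uses $F$.

**Lemma 5.** *Consider a protocol with $T\le H\chi$ steps. If its ideal run completes stage $J$ with probability at most $1/5$, then it does not solve problem (1).*

*Proof.* By Lemma 2(4), no answer in the ideal run involves $v_j$ before the last step of stage $j$. So changing $v_j$ changes none of the queries made in stages $1,\dots,j$. Likewise, changing $v_J$ does not affect whether stage $J$ is completed, nor the output when it is not.

For a fixed $y$, the spherical cap bound gives $\mathbb P(\langle v_j,\rho(y)\rangle\ge\frac18)\le e^{-k/1152}$. Hence both of the following hold, except with probability $J(sT+1)e^{-k/1152}$:

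- every query in stage $j$ has $a_i<\frac18$ for all $i\ge j$;
- if stage $J$ is not completed, then $a_J(\hat x)<\frac18$.

The exceptional probability is at most $1/10$ by (R2). The keys fail to be regular with probability at most $2Je^{-cD}\le1/10$.

Couple the real and ideal runs through the same random bits and noise. By Lemma 2(3) and induction on the steps, they coincide when the first property holds. So with probability at least $1/2$, the keys are regular and the real output has $a_J(\hat x)<\frac18$. Some fixed regular keys therefore give this outcome with probability at least $1/2$. For these keys, Lemma 2(2) yields $\mathbb E\|\nabla f(\hat x)\|\ge\frac12\cdot\frac{32\varepsilon}8>\varepsilon$. ∎

**Lemma 6.** *Condition on the shared random bits, the keys of index less than $j$, and the ideal run before stage $j$. Then the queries in the first $\tau$ steps of stage $j$, and the messages sent between them, can be simulated in the guessing game with $\delta^2=C_0\tau/\chi$, where $C_0=2048C_\Gamma^2$. The simulation uses extra shared randomness and no extra communication. The stage ends at the first hit.*

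*Proof.* Earlier answers involve only $F_1,\dots,F_{j-1}$. So $U=\sqrt D\,u_j$ is still standard Gaussian, and the future noise is fresh. Put $\delta_0^2=C_0/\chi$. When worker $i$ makes its $t$-th query $x$ of the stage, it guesses $\rho(z)$ and answers the query itself with

$$c_j(x)+\frac{\Gamma_j(x)X_{i,t}}{\delta_0\sqrt D}+\left(\frac{\chi}{1024d}I-\frac{\Gamma_j(x)\Gamma_j(x)^\top}{\delta_0^2D}\right)^{1/2}\zeta_{i,t}.$$

Here the $\zeta_{i,t}$ are independent standard Gaussian vectors. The matrix in parentheses is positive semidefinite because $D\ge d/2$. The answer is Gaussian with mean $c_j(x)+\Gamma_j(x)u_j$ and the covariance of the oracle. By Lemma 2(4), this is the correct law as long as $b_j(x)<\frac14$. Finally, $b_j(x)\ge\frac14$ means exactly that $\rho(z)$ is a hit. ∎

When applying Lemma 4 to this simulation, we also condition on the $\zeta_{i,t}$, so that the protocol is deterministic. If $\delta^2\le c_0$, then $\tau\le\chi$, and the hypothesis $\log(2s\tau)\le c_0D$ follows from (R2).

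### A.4 The matching algorithm

For $g\in\mathbb R^d$, let $r^+$ be the smallest number of the form $2^e\varepsilon$, with $e\in\{0,1,\dots\}$, that is at least $\|g\|$. Let $\hat r=r^+$ with probability $\|g\|/r^+$, and $\hat r=0$ otherwise. With fresh shared standard Gaussian vectors $\omega_1,\dots,\omega_m$, define

$$Q_m(g)=\hat r\,\sqrt{\frac\pi2}\cdot\frac1m\sum_{l=1}^m\operatorname{sign}(\langle\omega_l,g\rangle)\,\omega_l.$$

The message consists of $m$ signs and a header that specifies $\hat r$. For $g\neq0$ we have $\mathbb E[\operatorname{sign}(\langle\omega_l,g\rangle)\omega_l]=\sqrt{2/\pi}\,g/\|g\|$. Also $\mathbb E\hat r^2=r^+\|g\|$. Therefore

$$\mathbb EQ_m(g)=g,\qquad\mathbb E\|Q_m(g)\|^2\le(1+2d/m)(2\|g\|^2+\varepsilon^2).\tag{10}$$

> **Algorithm 2: Quantized mini-batch SGD**
>
> Set $x_1=0$, $\eta=1/(600L)$ and $R=\lceil6000H\rceil$. For $r=1,\dots,R$:
> 1. Each of $s'\le s$ workers averages $n$ stochastic gradients at $x_r$ and sends $Q_m$ of the average.
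> 2. The server forms the mean $\bar q$ of these vectors and sends $q=Q_d(\bar q)$ to all workers.
> 3. Everyone sets $x_{r+1}=x_r-\eta q$.
>
> Output a uniformly chosen point among $x_1,\dots,x_R$. If an exponent $e$ ever exceeds $C\ell$, signal this by a reserved header and output $0$ instead.

**Lemma 7.** *If $1\le n\le\chi$ and $(1+2d/m)\chi\le3s'n$, then Algorithm 2 solves problem (1). Each header has $O(\log\ell)$ bits.*

*Proof.* First ignore the cap on exponents. Condition on $x_r$ and put $g=\nabla f(x_r)$. Both $\bar q$ and $q$ have mean $g$. By (10) and the independence of the workers,

$$\mathbb E\|\bar q\|^2\le\|g\|^2+\frac{3n}\chi\Big(2\|g\|^2+\frac{2\sigma^2}n+\varepsilon^2\Big)\le7\|g\|^2+9\varepsilon^2.$$

A second use of (10) gives $\mathbb E\|q\|^2\le60(\|g\|^2+\varepsilon^2)$. Smoothness then yields

$$\mathbb Ef(x_{r+1})\le f(x_r)-\eta\big(0.95\|g\|^2-0.05\varepsilon^2\big).$$

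Summing over $r$ gives $\frac1R\sum_r\mathbb E\|\nabla f(x_r)\|^2\le\varepsilon^2/4$.

The expected squared norms of all vectors passed to the quantizer sum to at most $CsH\chi\varepsilon^2$. By Markov's inequality, a cap of $C\ell$ with $C$ large is exceeded with probability at most $1/(4\sqrt H)$. Since $\|\nabla f(0)\|\le\sqrt{2L\Delta}=\varepsilon\sqrt{2H}$, the capped algorithm has $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon/2+\varepsilon\sqrt2/4\le\varepsilon$. ∎

## Appendix B. Proof of Theorem 1

**Upper bound.** One worker can run SGD with batch size $\lceil\chi\rceil$. By the descent computation in Lemma 7, this takes $O(H\chi)$ steps, which suffices if $\tau_*\ge\chi/2$.

Otherwise, run Algorithm 2 with $s'=s$, $n=\lceil\tau_*\rceil\le\chi$ and $m=n\beta_\uparrow$. Lemma 7 applies because

$$\frac{(1+2d/m)\chi}{sn}=\frac\chi{sn}+\frac{2d\chi}{s\beta_\uparrow n^2}\le3.$$

In each round, sampling takes $n$ steps, and uploading takes $O(n)$ steps by (R3). Downloading takes $O(1+d/\beta_\downarrow)$ steps, and latency adds $2(\lambda+1)$. The total is $O(H\tau_*)$.

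**Lower bound.** Let $\tau=\lfloor c_1\min\{\chi,\tau_*\}\rfloor$ for a small constant $c_1<1/5$. Every stage takes at least one step, so Lemma 5 gives $T^*\ge J$. This proves the claim if $\tau=0$.

Suppose $\tau\ge1$. Then $\delta^2=C_0\tau/\chi\le C_0c_1\le c_0$. Moreover, $\tau$ is at most $5c_1$ times one of the last four terms of $\tau_*$. We apply Lemmas 6 and 4 according to which term this is, taking $c_1$ small enough for all four cases.

- **$\tau\le5c_1\lambda$.** No message sent during the stage can be used in its first $\tau$ steps. Case (b) applies with $B=0$.
- **$\tau\le5c_1\chi/s$.** Then $s\delta^2\le5c_1C_0$, and case (a) applies.
- **$\tau\le5c_1d/\beta_\downarrow$.** Each worker receives at most $\tau\beta_\downarrow\le10c_1D$ new bits, and case (b) applies.
- **$\tau^2\le25c_1^2d\chi/(s\beta_\uparrow)$.** The uploads form a $B$-bit transcript with $B=s\tau\beta_\uparrow$, and the server's messages are functions of it. Here $\delta^2B\le50c_1^2C_0D$, and case (c) applies.

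So each stage is completed in at most $\tau$ steps with probability at most $1/10$. If all $J$ stages are completed within $T\le J\tau/2$ steps, then at least $J/2$ of them take at most $\tau$ steps. By Markov's inequality, this has probability at most $1/5$. Lemma 5 gives $T^*>J\tau/2=\Omega(H\min\{\chi,\tau_*\})$. ∎

## Appendix C. Proof of Theorem 2

**Upper bound.** The hypotheses give $2R\le T\le R\chi$. Run Algorithm 2 with $n=\lfloor T/R\rfloor$, $m=d$ and $s'=\lceil\chi/n\rceil$. Then $s'\le4R\chi/T=O(S)$, which is at most $s$ when $C_\star$ is large. Every worker can compute the server's message from the board and the shared random bits. Lemma 7 applies, the time is $Rn\le T$, and the number of bits is $O(Rs'd)=O(SdH)$.

**Lower bound.** Consider a protocol with $T$ steps and at most $B\le c_2SdH$ bits. By Lemma 5 we may assume $T\ge J$. Put $\tau=\lceil4T/J\rceil$ and $B_0=\lceil4B/J\rceil$.

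Call a stage *cheap* if it is completed in at most $\tau$ steps, with at most $B_0$ bits written between its first and last queries. Fewer than $J/4$ stages can exceed each of these two limits. So a run that completes stage $J$ has at least $J/2$ cheap stages.

In the simulation of Lemma 6, let $\Pi$ consist of the bits written before the queries of step $\tau$, truncated after $B_0$ bits. This is a $B_0$-bit transcript. Discard the guesses made after more than $B_0$ bits were written. The remaining guesses of worker $i$ are functions of $(\Pi,X_i)$, and a cheap stage gives a hit among them.

Since $\tau\le5T/J$ and $J\ge cH$, we have

$$\delta^2\le\frac CS,\qquad\delta^2B_0\le\frac CS+C'c_2d.$$

For $S\ge C_\star$ and small $c_2$, Lemma 4(c) shows that each stage is cheap with probability at most $1/10$. By Markov's inequality, stage $J$ is completed with probability at most $1/5$. By Lemma 5, the protocol does not solve problem (1). ∎

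## Appendix D. Key Lemma and Proof of Theorem 3

### D.1 The hard pair of functions

Let $k=\lceil\log_2d\rceil$ and $D=d-J(k+1)$. We will have $J\le H$, so $D\ge d/2$. A maximal $\frac12$-separated subset of the unit ball of $\mathbb R^n$ has at least $2^n$ points, by comparing volumes. We can therefore fix $\frac12$-separated points $u_A$ in the unit ball of $\mathbb R^D$, one for each $A\subseteq[D]$. Likewise we fix $\frac12$-separated points $e_1,\dots,e_D$ in the unit ball of $\mathbb R^k$.

Define

$$\psi(y)=1-\Lambda(2\|y\|),\qquad P(y)=2\|\rho(y/2)\|^2,\qquad I_A(y)=\sum_{l\in A}\psi(y-e_l).$$

The bump $\psi$ equals $1$ for $\|y\|\le\frac18$ and vanishes for $\|y\|\ge\frac14$. So bumps around different codewords do not overlap, and $I_A$ is controlled. The function $P$ is controlled and equals $\|y\|^2/2$ for $\|y\|\le4$.

Machine 1 holds sets $A_1,\dots,A_J\subseteq[D]$, and machine 2 holds sets $A_1',\dots,A_J'\subseteq[D]$. The variables are $z\in\mathbb R^D$, blocks $y_j\in\mathbb R^k$, and flags $p_j\in\mathbb R$. Define $w_j$ by (4) with $a_j=p_j$, and put

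$$\begin{aligned}F^{(1)}={}&M_2\Big(h(z)+\sum_j\big[h(y_j)+h(2p_j-1)\big]\Big)\\&-M_1\sum_j\rho(p_j)\big(I_{A_j}(y_j)-\tfrac34\big)+\sum_jw_jP(z-u_{A_j}),\\F^{(2)}={}&-M_1\sum_j\rho(p_j)\big(I_{A'_j}(y_j)-\tfrac34\big)+\mu\sum_jw_j\!\!\sum_{A:\,|A\cap A_j'|=1}\!\!\psi(z-u_A)\,P(y_j-e_{A\cap A_j'}).\end{aligned}$$

Here $e_{\{l\}}$ means $e_l$. Each machine can form its own function. By Lemma 1 and the block structure, for all choices of sets, each $F^{(i)}$ has a $C$-Lipschitz gradient and satisfies $F^{(i)}(0)-\inf F^{(i)}\le CJ$.

**Lemma 8.** *There are universal constants $\mu,\theta\in(0,1)$ and $M_1,M_2$ with the following property. Suppose $A_j\cap A_j'=\{l_j\}$ for every $j$, and let $F=F^{(1)}+F^{(2)}$. If $\|\nabla F(x)\|\le\theta$, then $\|y_j-e_{l_j}\|<\frac14$ for every $j$.*

*Proof.* We choose $\mu$ small, then $\theta=\mu/100$, then $M_1$ large, and then $M_2$ large. Let $G$ be the sum of the terms of $F$ that contain some $w_j$. By Lemma 1, $\|\nabla G\|\le C_G$ uniformly in $\mu\le1$.

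Put $\gamma_j=I_{A_j}(y_j)+I_{A_j'}(y_j)-\frac32$. If $\|y_j-e_{l_j}\|<\frac14$, then $\gamma_j=2\psi(y_j-e_{l_j})-\frac32$. Otherwise $\gamma_j\le-\frac12$. It thus suffices to show that $\gamma_j>\frac14$ for all $j$. Let $n_j$ be the unit vector along $y_j-e_{l_j}$, when this is non-zero. We will use that $\langle\nabla h(y),y-v\rangle\ge0$ whenever $\|v\|\le1$.

*Step 1: the walls.* In each block, the terms other than the wall have gradient bounded independently of $M_2$. For large $M_2$, the hypothesis therefore forces $\|z\|<2$ and $\|y_j\|<2$. It also forces $p_j$ so close to $[0,1]$ that $\rho$ is the identity near $p_j$, and

$$p_j<0\quad\Longrightarrow\quad M_1|p_j|\,\|\nabla\gamma_j\|\le\theta.\tag{11}$$

*Step 2: the flags.* For large $M_1$, the following hold for each $j$.

- If $\gamma_j>\frac14$, then $p_j>1$. Otherwise $\partial_{p_j}F\le-M_1/4+C_G<-\theta$.
- If $\gamma_j<-\frac14$, then $p_j<0$. Otherwise $\partial_{p_j}F\ge M_1/4-C_G>\theta$.
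- If $|\gamma_j|\le\frac14$, then $\psi(y_j-e_{l_j})\in[\frac58,\frac78]$, so $\langle\nabla\gamma_j,n_j\rangle\le-c$. In this case $p_j<\frac14$. Otherwise $\langle\nabla_{y_j}F,n_j\rangle\ge cM_1/4-C_G>\theta$.

Thus no flag lies in $[\frac14,\frac12]$, and $p_j<\frac14$ exactly when $\gamma_j\le\frac14$.

*Step 3: the first low flag.* Suppose some flag is below $\frac14$, and let $j$ be the first. By Lemma 1, near $x$ the function $G$ consists of its terms of index $j$, with $w_j=1$. Hence

$$\langle\nabla_zF,z-u_{A_j}\rangle\ge\|z-u_{A_j}\|\big(\|z-u_{A_j}\|-C\mu\big).$$

So $\|z-u_{A_j}\|\le\theta+C\mu<\frac18$, which gives $\nabla_{y_j}G=\mu(y_j-e_{l_j})$. Since $\gamma_j\le\frac14$, we also have $\|y_j-e_{l_j}\|>\frac18$. Therefore

$$\langle\nabla_{y_j}F,n_j\rangle\ge\frac\mu8-M_1p_j\langle\nabla\gamma_j,n_j\rangle\ge\frac\mu8-\theta>\theta.$$

The middle inequality uses (11) if $p_j<0$. If $p_j\ge0$, then $|\gamma_j|\le\frac14$ by Step 2, and it uses $\langle\nabla\gamma_j,n_j\rangle\le0$. This contradicts $\|\nabla F(x)\|\le\theta$. ∎

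### D.2 Proof of Theorem 3

**Lower bound.** Scale $2F^{(1)}$ and $2F^{(2)}$ by (3), with $\varepsilon_1=4\varepsilon/\theta$, to obtain $f_1$ and $f_2$. Then $cH\le J\le H$. Suppose a protocol solves the task with $B$ bits. If every pair $A_j,A'_j$ has exactly one common element, Markov's inequality and Lemma 8 show that the output identifies all these elements with probability at least $3/4$.

We use the disjointness theorem (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). It states that deciding whether two subsets of an $N$-element set intersect, with error at most $1/3$ and shared randomness, takes $\Omega(N)$ bits.

Take $N=J(D-1)$ and split the ground set into $J$ equal groups. Add to each group one planted element that belongs to both machines. Map each group onto $[D]$ by an independent, shared, uniformly random bijection. This produces sets $A_j,A_j'$. Run the protocol, and accept if every output block $y_j$ is at distance less than $\frac14$ from the codeword of the planted element.

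If the original sets are disjoint, the test accepts with probability at least $3/4$. If they intersect, some group has at least two common elements. Given all the sets $A_j,A_j'$, the planted element of that group is uniform among its common elements. The protocol depends on the bijections only through these sets, so the test accepts with probability at most $1/2$.

A constant number of repetitions therefore decides disjointness. Hence $B=\Omega(JD)=\Omega(dH)$.

**Upper bound.** The machines keep a common point $x$ and common vectors $\hat g_i$ with $\|\hat g_i-\nabla f_i(x)\|\le\varepsilon/4$. At $x=0$ we have $\|\nabla f_i(0)\|\le\varepsilon\sqrt{2H}$, so naming the first vectors in a net costs $O(d\log H)$ bits.

Let $\hat g=(\hat g_1+\hat g_2)/2$. If $\|\hat g\|\le3\varepsilon/4$, then $\|\nabla f(x)\|\le\varepsilon$ and the machines stop. Otherwise they move a distance $\varepsilon/(2L)$ along $-\hat g$. The directional derivative is at most $-\varepsilon/2$, so $f$ decreases by at least $\varepsilon^2/(8L)$. There are thus at most $8H$ moves.

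After a move, $\nabla f_i(x)$ lies within $3\varepsilon/4$ of the old $\hat g_i$. This ball is covered by $7^d$ balls of radius $\varepsilon/4$, so $O(d)$ bits update $\hat g_i$. The total is $O(dH)$ bits. ∎
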